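\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\spn}{sp}

\title{A Short Proof of Robustness to Incorrect Models in Average-Cost Stochastic Control under Uniform Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kara, Raginsky and Y\"uksel showed that a policy obtained from the average cost optimality equation of an incorrect model becomes optimal for the true model as the incorrect transition kernel converges continuously and weakly to the true one. The setting is a compact action space, a bounded continuous cost, a weakly continuous true kernel, and ergodicity that is uniform over states, stationary policies and models. We give a short, self-contained proof of this theorem. We first show that the solution of the optimality equation is continuous in the kernel and the cost together. Robustness then follows by applying the same statement a second time, with the model mismatch as the cost. The proof needs no finite-horizon approximation, no limits of optimal actions and no span contraction of the Bellman operator. It covers setwise convergence at the same time, and total variation convergence with a few more lines.
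\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
Let the state space $\X$ and the action space $\U$ be Borel subsets of Euclidean spaces, and let $c:\X\times\U\to\R$ be a bounded Borel cost. A model is a stochastic kernel $\T(\cdot|x,u)$, which gives the law of $X_{k+1}$ when $(X_k,U_k)=(x,u)$. An admissible policy chooses $U_k$ as a Borel function of the history $(X_0,U_0,\dots,X_k)$. We write $\Gamma$ for the set of admissible policies and $\Gamma_s$ for the stationary ones, that is, the Borel maps $\gamma:\X\to\U$. The average cost and its optimal value are
\[
J_\infty(\T,\gamma,x)=\limsup_{N\to\infty}\frac1N E_x^{\T,\gamma}\Big[\sum_{k=0}^{N-1}c(X_k,U_k)\Big],
\qquad
J_\infty^*(\T,x)=\inf_{\gamma\in\Gamma}J_\infty(\T,\gamma,x).
\]
For incorrect models $\T_n$ that approach a true model $\T$, Kara, Raginsky and Y\"uksel \cite{KRY} consider two problems.

\medskip
\noindent{\bf Problem P1: Continuity.} Does $J_\infty^*(\T_n,x)$ converge to $J_\infty^*(\T,x)$?

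\medskip
\noindent{\bf Problem P2: Robustness.} If $\gamma_n^*$ is optimal for $\T_n$, does its true cost $J_\infty(\T,\gamma_n^*,x)$ converge to $J_\infty^*(\T,x)$?

\medskip
Their main result \cite[Theorem 4.2]{KRY} answers P2 positively under uniform ergodicity and continuous weak convergence, for policies that solve the average cost optimality equation (ACOE). Our purpose is to give a simpler proof of it. All references to \cite{KRY} are to the arXiv version.

\subsection{Literature Review and Contributions}
Langen \cite{Langen} studied dynamic programs under continuous convergence of their data, and Kara and Y\"uksel \cite{KY20} proved robustness for the discounted cost. For the average cost, Hern\'andez-Lerma \cite[Chapter 3]{HL} treats kernels that converge in total variation uniformly in $(x,u)$. The proof in \cite{KRY} builds on \cite{HL} and \cite{KY20}. Later work gives error bounds in terms of a uniform distance between kernels, under minorization or Lipschitz hypotheses \cite{ZSY}, and treats quantized models under similar hypotheses \cite{KY26}. Those results do not contain the theorem considered here, and we know of no proof of it that takes a different route from \cite{KRY}.

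Several of our ingredients are known. The vanishing discount method is classical \cite{survey}, and measuring the loss of a policy through the optimality equation goes back to Mandl \cite{Mandl}. Lemma \ref{closure} is a form of results in \cite{Langen,Serfozo}. The mismatch term (\ref{mismatch}) appears, through its supremum norm, in perturbation bounds such as those of \cite{ZSY}. For finite state spaces, span contraction of the Bellman operator is analyzed in \cite{FST}, uniqueness in the ACOE in \cite{SF}, and the Bellman residual as a map modulo constants in \cite{Hochart}. Zurek and Chen \cite{ZC} bound a Bellman condition number of a finite model by a multiple of its uniform mixing time. Lemma \ref{span} is an estimate in the same spirit, and we claim no novelty for it on finite spaces.

\medskip
\noindent{\bf Contributions.} The main simplification is that P2 reduces to P1 once the cost is allowed to vary with $n$. The mismatch term need not tend to zero uniformly. It is, however, a convergent sequence of cost functions with limit zero, so the continuity theorem (Theorem \ref{cont}) shows that its optimal average tends to zero. The continuity theorem in turn rests on one elementary inequality (Lemma \ref{span}).

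Under Assumptions \ref{erg} and \ref{reg} below, this gives the weak and setwise robustness theorems of \cite{KRY} and their continuity theorem in a single argument (Theorem \ref{main}). It also gives their total variation theorem (Theorem \ref{TV}). No result of \cite{KRY} is used. We do not treat \cite[Theorem 5.2]{KRY}, a separate result on equicontinuous policies.

\section{Assumptions and Convergence Criteria for Transition Kernels}

Put $\Nb=\N\cup\{\infty\}$ and $\T_\infty=\T$. Let $B(\X)$ be the space of bounded Borel functions on $\X$, let $\|\cdot\|$ be the supremum norm, and let $\spn(v)=\sup v-\inf v$. For $v\in B(\X)$, a function $q$ on $\X\times\U$ and $\gamma\in\Gamma_s$, write
\[
P_nv(x,u)=\int v(y)\,\T_n(dy|x,u),\qquad q^\gamma(x)=q(x,\gamma(x)),\qquad P_n^\gamma v=(P_nv)^\gamma ,
\]
and let $P=P_\infty$. We denote by $\T_n^t(\cdot|x,\gamma)$ the $t$-step kernel under $\gamma$. The total variation distance between mutually singular probability measures is $2$.

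\subsection{Ergodicity and regularity}

\begin{assumption}\label{erg}
There are $t\in\N$ and $\beta\in(0,1)$ such that
\[
\|\T_n^t(\cdot|x,\gamma)-\T_n^t(\cdot|y,\gamma)\|_{TV}\le2\beta
\qquad\text{for all } n\in\Nb,\ \gamma\in\Gamma_s,\ x,y\in\X .
\]
Equivalently, $\spn\big((P_n^\gamma)^tv\big)\le\beta\spn(v)$ for all such $n,\gamma$ and all $v\in B(\X)$.
\end{assumption}

\begin{assumption}\label{reg}
The set $\U$ is compact, and one of the following holds.
\begin{itemize}
\item[(W)] The cost is continuous, $\T(\cdot|x,u)$ is weakly continuous in $(x,u)$, and $\T_n(\cdot|x_n,u_n)\to\T(\cdot|x,u)$ weakly whenever $(x_n,u_n)\to(x,u)$.
\item[(S)] For each $x$, the cost is continuous in $u$, $\T(\cdot|x,u)$ is setwise continuous in $u$, and $\T_n(\cdot|x,u_n)\to\T(\cdot|x,u)$ setwise whenever $u_n\to u$.
\end{itemize}
\end{assumption}

Assumption \ref{erg} is Assumption 2(A) of \cite{KRY} in its weakest listed form, condition f. Its constants are common to all the models, as in Assumption 1 of \cite{KRY} and in the proofs there. Example \ref{ex_unif} shows that the theorem is false without this. Assumption \ref{reg} consists of their conditions (B), (C), (D), or (B), (C$'$), (D$'$), with the matching mode of convergence. The incorrect kernels need not be continuous.

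\subsection{Convergent families}
To treat both cases together, give $\X$ its usual topology under (W) and the discrete topology under (S). The word ``Borel'' always refers to the usual topology.

\begin{mydef}
A family $q=(q_n)_{n\in\Nb}$ of uniformly bounded Borel functions on $\X\times\U$ is \emph{convergent} if the map $(n,x,u)\mapsto q_n(x,u)$ is continuous at every point with $n=\infty$. The convergent families that do not depend on $u$ form the space $\cC$.
\end{mydef}

Uniform limits preserve continuity at a point, so $\cC$ is a Banach space with norm $\|v\|=\sup_n\|v_n\|$. By Assumption \ref{reg}, the constant family $c$ is convergent, and
\begin{equation}\label{kern}
(n_k,x_k,u_k)\to(\infty,x,u)\quad\Longrightarrow\quad \T_{n_k}(\cdot|x_k,u_k)\to\T(\cdot|x,u),
\end{equation}
weakly under (W) and setwise under (S). Indeed, it suffices to check (\ref{kern}) when $n_k\equiv\infty$ and when $n_k$ is strictly increasing. These two cases are the continuity of $\T$ and the convergence of $\T_n$.

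\section{Supporting Results: Continuity of the Optimality Equation}\label{support}

Fix a countable set $\F=\{f_1,f_2,\dots\}\subset\Gamma_s$ that contains the constant policies with values in some dense subset of $\U$. For a bounded Borel function $q$ on $\X\times\U$, define
\[
Mq(x)=\inf_{f\in\F}q(x,f(x)).
\]
Then $Mq$ is Borel. It equals $\inf_uq(x,u)$ if $q$ is continuous in $u$, and also if a member of $\F$ attains that infimum.

The results of this section hold for every sequence of kernels satisfying Assumptions \ref{erg} and \ref{reg}. In particular, they hold for the constant sequence $\T,\T,\dots$.

\subsection{A bound in terms of the Bellman residual}

\begin{lemma}\label{span}
Fix $n\in\Nb$ and a bounded Borel cost $d$, and put $Rv=M(d+P_nv)-v$. With $K=4t/(1-\beta)$,
\[
\spn(v-w)\le K\spn(Rv-Rw)\qquad\text{for all }v,w\in B(\X).
\]
\end{lemma}

\begin{proof}
Let $g=v-w$ and $e=Rv-Rw$, and take any $\delta>\spn(e)$. Adding a constant to $v$ does not change $Rv$, so we may assume that $\sup g=-\inf g=:s$. Since $g+e=M(d+P_nv)-M(d+P_nw)$, we have
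\begin{equation}\label{sandwich}
\inf_{f\in\F}P_n^fg\ \le\ g+e\ \le\ \sup_{f\in\F}P_n^fg .
\end{equation}
In particular $|g+e|\le s$. This forces $\inf e\le0\le\sup e$, and hence $|e|<\delta$.

By (\ref{sandwich}), at each $x$ there is an $f\in\F$ with
\[
P_n^fg(x)>g(x)-\delta\ \text{ if }g(x)\ge0,\qquad P_n^fg(x)<g(x)+\delta\ \text{ if }g(x)<0 .
\]
Put $\sigma(x)=f(x)$ for the first such $f$. Then $\sigma\in\Gamma_s$, and the positive and negative parts of $g$ both satisfy $P_n^\sigma g^\pm\ge g^\pm-\delta$ on all of $\X$. (Where $g^\pm$ vanishes, this is trivial.) So $Q=(P_n^\sigma)^t$ satisfies $Qg^\pm\ge g^\pm-t\delta$. By Assumption \ref{erg}, for all $x,y\in\X$,
\[
g^+(x)+g^-(y)-2t\delta\ \le\ Qg^+(x)+Qg^-(y)\ \le\ Q(g^++g^-)(x)+\beta s\ \le\ (1+\beta)s .
\]
The supremum of the left side is $2s-2t\delta$. Therefore $\spn(g)=2s\le K\delta$.
\end{proof}

\subsection{Continuity under the convergence of kernels and costs}

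\begin{lemma}\label{closure}
If $v\in\cC$, then $(P_nv_n)_n$ is convergent. If $q$ is convergent, then $(Mq_n)_n\in\cC$.
\end{lemma}

\begin{proof}
Write $\mu_k\to\mu$ for the measures in (\ref{kern}). Then $\int v_\infty\,d\mu_k\to\int v_\infty\,d\mu$, because $v_\infty$ is bounded and Borel, and is continuous under (W). For $\eta>0$, let $G_m$ be the interior of
\[
\{y:\ |v_n(y)-v_\infty(y)|\le\eta\text{ for all }n\ge m\}.
\]
These Borel sets increase to $\X$. Also $\liminf_k\mu_k(G_m)\ge\mu(G_m)$, by the portmanteau theorem under (W) and by definition under (S). Hence
\[
\limsup_k\int|v_{n_k}-v_\infty|\,d\mu_k\le\eta+2\|v\|\,\mu(\X\setminus G_m).
\]
Letting $m\to\infty$ and then $\eta\to0$ proves the first claim.

The continuous function $q_\infty(x,\cdot)$ has the same infimum over every dense subset of $\U$. Thus $|Mq_n(y)-Mq_\infty(x)|\le\sup_u|q_n(y,u)-q_\infty(x,u)|$. As $\U$ is compact, the right side tends to $0$ when $(n,y)\to(\infty,x)$.
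\end{proof}

Fix a state $z\in\X$.

\begin{theorem}\label{cont}
Let Assumptions \ref{erg} and \ref{reg} hold, and let $d=(d_n)$ be a convergent family of costs. For each $n\in\Nb$, the equation
\begin{equation}\label{oe}
j_n+h_n=M(d_n+P_nh_n),\qquad h_n(z)=0,
\end{equation}
has exactly one solution $(j_n,h_n)\in\R\times B(\X)$. Moreover, $(h_n)\in\cC$ and $j_n\to j_\infty$.
\end{theorem}

\begin{proof}
Put $R_nv=M(d_n+P_nv)-v$, so that the equation reads $R_nh_n=j_n$. Uniqueness is immediate from Lemma \ref{span}.

Let $\epsilon>0$. By Lemma \ref{closure}, the map $v\mapsto\big(M(d_n+P_nv_n)/(1+\epsilon)\big)_n$ sends $\cC$ into itself, and it is a contraction with modulus $1/(1+\epsilon)$. Its fixed point $v^\epsilon$ satisfies $R_nv_n^\epsilon=\epsilon v_n^\epsilon$ and $\epsilon\|v^\epsilon\|\le\|d\|$. Two uses of Lemma \ref{span} give, for all $n\in\Nb$ and $\epsilon,\eta>0$,
\begin{align*}
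\spn(v_n^\epsilon)&\le K\spn(\epsilon v_n^\epsilon-Md_n)\le4K\|d\|=:L,\\
\spn(v_n^\epsilon-v_n^\eta)&\le K\spn(\epsilon v_n^\epsilon-\eta v_n^\eta)\le KL(\epsilon+\eta).
\end{align*}
So the families $(v_n^\epsilon-v_n^\epsilon(z))_n$ are Cauchy in $\cC$ as $\epsilon\to0$. Let $h\in\cC$ be their limit. The map $R_n$ is continuous and ignores additive constants, and $\spn(R_nv_n^\epsilon)\le\epsilon L$. Hence $R_nh_n$ is a constant $j_n$. Finally, $j_n=M(d_n+P_nh_n)(z)\to j_\infty$ by Lemma \ref{closure}.
\end{proof}

\section{Robustness to Incorrect Transition Kernels}

We call $\gamma\in\Gamma_s$ an \emph{ACOE policy} for $\T_n$ if there are $j\in\R$ and $h\in B(\X)$ with
\begin{equation}\label{acoe}
j+h(x)=\inf_{u\in\U}\,(c+P_nh)(x,u)=(c+P_nh)(x,\gamma(x))\qquad\text{for all }x\in\X.
\end{equation}
We will use the usual telescoping argument. In the model $\T_n$, adding $P_nh-h$ to the cost changes every expected $N$-stage cost by at most $2\|h\|$, so it changes no average cost. Consequently, for all $n\in\Nb$, $h\in B(\X)$ and $x\in\X$,
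\begin{align}
c+P_nh\ge j+h\quad&\Longrightarrow\quad J_\infty^*(\T_n,x)\ge j,\label{lower}\\
c^\gamma+P_n^\gamma h\le j+h\quad&\Longrightarrow\quad J_\infty(\T_n,\gamma,x)\le j.\label{upper}
\end{align}
Equality on the left of (\ref{upper}) gives equality on the right.

\subsection{Robustness under weak or setwise convergence}

\begin{theorem}\label{main}
Let Assumptions \ref{erg} and \ref{reg} hold, and for each $n\in\N$ let $\gamma_n^*$ be an ACOE policy for $\T_n$. Then, uniformly in $x\in\X$,
\[
J_\infty^*(\T_n,x)\to J_\infty^*(\T,x)\qquad\text{and}\qquad J_\infty(\T,\gamma_n^*,x)\to J_\infty^*(\T,x).
\]
\end{theorem}

\begin{proof}
Choose $\F$ so that it contains every $\gamma_n^*$. Theorem \ref{cont} with $d_n=c$ gives $(h_n)\in\cC$ and $j_n\to j_\infty$. Since $c+Ph_\infty$ is continuous in $u$, (\ref{oe}) and (\ref{lower}) give $J_\infty^*(\T,x)\ge j_\infty$. For finite $n$, the pair $(j,h-h(z))$ from (\ref{acoe}) solves (\ref{oe}) because $\gamma_n^*\in\F$, so it equals $(j_n,h_n)$. Thus $J_\infty^*(\T_n,x)=j_n$ and, writing $\gamma=\gamma_n^*$,
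\begin{equation}\label{poisson}
c^\gamma+P_n^\gamma h_n=j_n+h_n .
\end{equation}

Now consider the mismatch
\begin{equation}\label{mismatch}
r_n=P_nh_n-Ph_n .
\end{equation}
This family is convergent by Lemma \ref{closure}, applied to $(\T_n)$ and to the constant sequence $\T$. Apply Theorem \ref{cont} again, now with the costs $r_n$ and the constant sequence $\T$. We obtain $a_n\in\R$ and $b_n\in B(\X)$ with
\[
a_n+b_n=M(r_n+Pb_n)\le r_n^\gamma+P^\gamma b_n .
\]
Since $r_\infty=0$, uniqueness gives $(a_\infty,b_\infty)=(0,0)$, and so $a_n\to0$. By (\ref{poisson}), $r_n^\gamma=j_n+h_n-c^\gamma-P^\gamma h_n$, and the last inequality becomes
\[
c^\gamma+P^\gamma(h_n-b_n)\le(j_n-a_n)+(h_n-b_n).
\]
By (\ref{upper}), for every $x$,
\[
j_\infty\le J_\infty^*(\T,x)\le J_\infty(\T,\gamma_n^*,x)\le j_n-a_n .
\]
The right side tends to $j_\infty$, which proves both claims.
\end{proof}

Case (W) of the robustness statement is \cite[Theorem 4.2]{KRY}. Case (S) is \cite[Theorem 4.3]{KRY}, read with the setwise hypotheses that its heading and proof refer to; see Example \ref{ex_print}.

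\begin{remark}
Suppose that each $\T_n$ is continuous in the same sense as $\T$, as is assumed in \cite[Lemma 3.4]{KRY}. Then ACOE policies exist. Indeed, Theorem \ref{cont} for the constant sequence $\T_n,\T_n,\dots$ gives a solution $(j,h)$ for which $c+P_nh$ is Borel in $x$ and continuous in $u$. The minimum of such a function over the compact set $\U$ is attained by a Borel map $\X\to\U$ \cite[Theorem 18.19]{AB}. Thus Theorem \ref{main} also contains the continuity theorem \cite[Theorem 3.5]{KRY}.
\end{remark}

\subsection{Robustness under total variation convergence}
Under total variation convergence the policies need not solve the ACOE. The following is \cite[Theorem 4.4]{KRY}.

\begin{theorem}\label{TV}
Let Assumptions \ref{erg} and \ref{reg}(S) hold, and suppose that $\|\T_n(\cdot|x,u_n)-\T(\cdot|x,u)\|_{TV}\to0$ for every $x$ and every sequence $u_n\to u$. Let $\gamma_n^*\in\Gamma_s$ be optimal for $\T_n$ from some initial state. Then $J_\infty(\T,\gamma_n^*,x)\to J_\infty^*(\T,x)$, uniformly in $x$.
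\end{theorem}

\begin{proof}
Define $\F$ and $(j_n,h_n)$ as in the previous proof, so that $j_n\to j_\infty\le J_\infty^*(\T,x)$. Write $\gamma=\gamma_n^*$ and $Q=P_n^\gamma$. Since $\spn(Q^kc^\gamma)\le2\|c\|\beta^{\lfloor k/t\rfloor}$, the series
\[
g_n=\sum_{k\ge0}\big(Q^kc^\gamma-Q^kc^\gamma(z)\big)
\]
converges uniformly, $\|g_n\|\le K\|c\|$, and $c^\gamma+Qg_n-g_n=\lim_kQ^kc^\gamma$ is a constant $\rho_n$. This constant is the average cost of $\gamma$ in the model $\T_n$, from every initial state. For $\eta>0$, use at each state the first $f\in\F$ that comes within $\eta$ of the infimum in (\ref{oe}). By (\ref{upper}), this stationary policy costs at most $j_n+\eta$. As $\gamma$ is optimal, $\rho_n\le j_n$.

Fix $x$ and let $u_k\to u$. Choose increasing $m_k$ with $\|\T_{m_k}(\cdot|x,u_k)-\T(\cdot|x,u_k)\|_{TV}\le1/k$. The hypothesis along $m_k$ then gives $\T(\cdot|x,u_k)\to\T(\cdot|x,u)$ in total variation. Hence $\|\T_{n_k}(\cdot|x,u_k)-\T(\cdot|x,u_k)\|_{TV}\to0$ whenever $n_k\to\infty$. It follows that $r_n=P_ng_n-Pg_n$, with $r_\infty=0$, is a convergent family. The argument after (\ref{mismatch}), with $(\rho_n,g_n)$ in place of $(j_n,h_n)$, now gives $a_n\to0$ and $J_\infty(\T,\gamma_n^*,x)\le\rho_n-a_n\le j_n-a_n\to j_\infty$.
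\end{proof}

\subsection{Comparison with the literature}
The proof of \cite[Theorem 4.2]{KRY} has two halves. The first shows that the optimal costs and the relative value functions converge. It draws on span contraction and finite-horizon approximation from \cite{HL}, and on finite-horizon continuity theorems from \cite{KY20}. Section \ref{support} replaces this half together with the results it cites.

The second half shows that limit points of $\gamma_n^*(x_n)$ are optimal actions and solves the Poisson equation for $\gamma_n^*$ in the true model. It proves that these solutions converge, by an induction with nested subsequences \cite[Appendix A]{KRY}, and passes to the limit along a further subsequence. Here all of this is replaced by the second use of Theorem \ref{cont}. The setwise case, which has its own proof in \cite{KRY}, needs no extra work.

Avoiding span contraction also matters for the scope of the proof. The one-step contraction stated in \cite[Theorem 4.1(i)]{KRY} holds when $t=1$, but it can fail under Assumption \ref{erg} when $t>1$. Powers of the Bellman operator involve time-varying policies, and these need not mix.

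\begin{exmp}
Let $\X=\{0,1,2,3\}$, $\U=\{0,2\}$ and $c=0$. From $x>0$ the state moves to $x-1$. From $0$ it moves to $3$ or to $u$, each with probability $1/2$. Every stationary policy gives an irreducible aperiodic chain, so Assumption \ref{erg} holds for this kernel with some $t$. The Bellman operator sends the indicator of $\{0\}$ to a function equal to $1$ at state $1$ and to $0$ at state $2$, so it is not a span contraction. Under the actions $0,2,0,2,\dots$, the state cycles through the sets
\[
\{0,1\}\to\{0,3\}\to\{2,3\}\to\{1,2\}\to\{0,1\},
\]
whether it starts in $\{0,1\}$ or in $\{2,3\}$. The laws started from $0$ and from $2$ are therefore mutually singular at all times. \hfill$\diamond$
\end{exmp}

The last two examples explain our reading of the hypotheses of \cite{KRY}. In both, $\X=[0,1]$, $\U=\{0,1\}$, $\T(\cdot|x,u)=\delta_0$ and $n\ge2$.

\begin{exmp}\label{ex_unif}
The constants in Assumption \ref{erg} cannot be allowed to depend on $n$. Let $c(x,u)=u-x$ and
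\[
\T_n(\cdot|x,u)=p_n\delta_0+(1-p_n)\delta_{1/n},\qquad p_n=p_n(x,u)=(1-n^{-2})(1-u)(1-nx)^+ .
\]
Then (W) holds, and $\T_n$ satisfies the ergodicity bound with $t=1$ and $\beta=1-n^{-2}$. Since $(1+1/n)p_n(0,0)>1$, the ACOE is solved by
\[
j_n=-1/n,\qquad h_n(x)=1/n-x+\min\{1,(1+1/n)p_n(x,0)\},
\]
and its only minimizer at $x=0$ is $u=1$. Hence $J_\infty(\T,\gamma_n^*,x)=1$, while $J_\infty^*(\T,x)=0$. \hfill$\diamond$
\end{exmp}

\begin{exmp}\label{ex_print}
The printed statement of \cite[Theorem 4.3]{KRY} asks only for weak convergence at each fixed $x$, although its proof uses setwise convergence. The weaker condition is not enough. Let $c(x,u)=u+9x$ and
\[
\T_n(\cdot|x,u)=\tfrac12\delta_0+\tfrac12\delta_{\phi_n(x,u)},\qquad \phi_n(x,u)=\max\{(1-u)/n,\ 1-2|nx-1|\}.
\]
All the kernels are weakly continuous, Assumption \ref{erg} holds with $t=1$ and $\beta=1/2$, and $\phi_n(x,u)\to0$ for each $(x,u)$. In the model $\T_n$, a stationary policy with $\gamma(0)=1$ has average cost $1$. One with $\gamma(0)=0$ has invariant mass at least $1/2$, $1/4$ and $1/8$ at the states $0$, $1/n$ and $1$, so it costs at least $9/8$. Thus $\gamma_n^*(0)=1$, and again $J_\infty(\T,\gamma_n^*,x)=1$ while $J_\infty^*(\T,x)=0$. \hfill$\diamond$
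\end{exmp}

\section{Conclusion}
Under Assumptions \ref{erg} and \ref{reg}, the solution of the average cost optimality equation is continuous in the kernel and the cost jointly. Applied to the given cost, this fact yields continuity of the optimal value. Applied to the model mismatch, it yields the robustness theorem of Kara, Raginsky and Y\"uksel for ACOE policies, for every mixing time $t$.

\begin{thebibliography}{99}

\bibitem{AB}
C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.

\bibitem{survey}
A.~Arapostathis, V.~S. Borkar, E.~Fern\'andez-Gaucherand, M.~K. Ghosh and S.~I. Marcus, Discrete-time controlled Markov processes with average cost criterion: a survey, \emph{SIAM J. Control Optim.} 31 (1993), 282--344.

\bibitem{FST}
A.~Federgruen, P.~J. Schweitzer and H.~C. Tijms, Contraction mappings underlying undiscounted Markov decision problems, \emph{J. Math. Anal. Appl.} 65 (1978), 711--730.

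\bibitem{HL}
O.~Hern\'andez-Lerma, \emph{Adaptive Markov Control Processes}, Springer, 1989.

\bibitem{Hochart}
A.~Hochart, An accretive operator approach to ergodic zero-sum stochastic games, arXiv:1708.05632, 2017.

\bibitem{KRY}
A.~D. Kara, M.~Raginsky and S.~Y\"uksel, Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control, arXiv:2003.05769, 2020.

\bibitem{KY20}
A.~D. Kara and S.~Y\"uksel, Robustness to incorrect system models in stochastic control, \emph{SIAM J. Control Optim.} 58 (2020), 1144--1182.

\bibitem{KY26}
A.~D. Kara and S.~Y\"uksel, Approximations and learning for continuous state and action MDPs under average cost criteria, \emph{J. Mach. Learn. Res.} 27(68) (2026), 1--50.

\bibitem{Langen}
H.-J. Langen, Convergence of dynamic programming models, \emph{Math. Oper. Res.} 6 (1981), 493--512.

\bibitem{Mandl}
P.~Mandl, Estimation and control in Markov chains, \emph{Adv. Appl. Probab.} 6 (1974), 40--60.

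\bibitem{SF}
P.~J. Schweitzer and A.~Federgruen, The functional equations of undiscounted Markov renewal programming, \emph{Math. Oper. Res.} 3 (1978), 308--321.

\bibitem{Serfozo}
R.~Serfozo, Convergence of Lebesgue integrals with varying measures, \emph{Sankhy\=a Ser. A} 44 (1982), 380--402.

\bibitem{ZSY}
Y.~Zhou, Y.~Song and S.~Y\"uksel, Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs, arXiv:2410.14116, 2024.

\bibitem{ZC}
M.~Zurek and Y.~Chen, Optimal model-free learning in average-reward MDPs via Bellman sharpness, arXiv:2612.02786, 2026.

\end{thebibliography}

\end{document}
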